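# Universal adversarial consistency via couplings and compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an adversary, there are learning rules that approach the Bayes risk under every data distribution. We determine when the same holds for adversarial risk. For every hypothesis class and every Borel adversary on a Polish space, we show that a universally consistent learner exists if and only if a weak, distribution-free compression condition holds. If the condition fails, every learner has adversarial risk at least $1/2$, at every sample size, on some distribution whose optimal adversarial risk is zero. The main step uses optimal transport duality to turn the ability to handle a single unseen pair of points into full consistency. We then derive explicit criteria. Perturbation by a bounded convex set $B\subseteq\mathbb R^d$, $d\ge 2$, is learnable exactly when $B-B$ is closed. An invariance is learnable exactly when it has a complete Borel invariant. Ordinary consistency is possible in every separable metric space, but we show that adversarial consistency against closed balls is not.

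## 1 Introduction

A basic guarantee of statistical learning is that enough data always suffices. Stone [25] proved that nearest neighbor rules approach the Bayes risk under every distribution on $\mathbb R^d$. Hanneke et al. [7] identified the metric spaces that admit such a universally consistent learner, and these include all separable spaces. Since the discovery of adversarial examples [27], classifiers have also been judged by their risk when an adversary may alter the test input. The optimal value of this risk has an exact description as a transport cost [3, 24], and optimal classifiers are known to exist in many settings [1]. These results assume that the distribution is known. In this paper we ask whether the optimum can be reached from data.

**Question 1.** For which adversaries and hypothesis classes does some learner approach the optimal adversarial risk under every distribution? When there is no such learner, how large is the unavoidable gap?

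**Question 2.** For concrete adversaries, such as bounded perturbations and invariances, can the answer be read off from the perturbation sets?

For uniform learning, where the sample size must not depend on the distribution, the analogue of Question 1 is well understood. Every class of finite VC dimension is learnable against every adversary [19], the optimal rates are known [8], and Montasser et al. [20] characterized the learnable pairs of a class and an adversary. Uniform learning is too strong a requirement for Question 1, since it fails for the class of all classifiers even without an adversary. Recent nonparametric work gives rates under smoothness and margin conditions [30] and limit theorems for empirical adversarial training [14].

The nearest earlier result is due to Bhattacharjee and Chaudhuri [4]. For norm balls in $\mathbb R^d$, they show that a pruned nearest neighbor rule, tested at any radius strictly below $\epsilon$, eventually matches the optimum at radius $\epsilon$. We know of no earlier necessary and sufficient condition for universal consistency under an adversary, and of no earlier Borel adversary for which it was shown to be impossible.

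### Our contributions

1. We answer Question 1 for all hypothesis classes, all Borel adversaries on Polish spaces, and all finite label sets. Consistency is equivalent to a compression condition that involves no probability. Either the optimum is reached almost surely under every distribution, or no learner beats a constant guess on all perfectly classifiable problems (Theorem 1).

2. We give a simpler criterion, countable separation. It holds for closed norm balls, sparse attacks and compact families of transformations. Under a Borel assumption, it is also necessary if the input has a real feature that the adversary cannot alter, or if each perturbation set meets only countably many others (Theorems 2 and 3). This answers Question 2 for all Borel invariances.

3. We answer Question 2 for all bounded convex perturbation sets (Theorem 4). In particular, open Euclidean balls are learnable on the line but not in the plane. For closed balls in a separable Banach space, we give a strongly consistent polynomial-time learner.

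**Structure:** Section 2 defines adversaries and learners and discusses related work. Section 3 states and proves the general characterization. Section 4 derives the explicit criteria. Appendix A states the classical theorems that we use.

**Notation:** We write $\mathbb 1\{\cdot\}$ and $\mathbb 1_A$ for indicators and $\triangle$ for symmetric difference. A Cantor set is a set homeomorphic to $2^{\mathbb N}=\{0,1\}^{\mathbb N}$. For a distribution $P$ on $\mathcal X\times\mathcal Y$, we write $P_X$ for its marginal on $\mathcal X$, and $P_y(A)=P(A\times\{y\})$. All measures are completed, so that Fubini's theorem applies to universally measurable sets.

## 2 Models of adversaries and learners

Throughout, $\mathcal X$ is a Polish space and $\mathcal Y$ is a finite set of integers containing $0$ and $1$.

### 2.1 Adversaries and adversarial risk

An *adversary* is a Borel set $U\subseteq\mathcal X\times\mathcal X$ containing the diagonal. It may replace an input $x$ by any point of the *perturbation set* $U(x)=\{z:(x,z)\in U\}$. We write $U(A)=\bigcup_{x\in A}U(x)$.

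A *classifier* is a Borel map $h:\mathcal X\to\mathcal Y$. It is *binary* if its values lie in $\{0,1\}$. The inputs that $h$ labels $y$ under every attack form the set
$$G_y(h)=\{x:\ h(z)=y\text{ for all }z\in U(x)\}.$$
This set is coanalytic, so it is universally measurable and has the Baire property. The same holds jointly in $x$ and in any parameter on which $h$ depends in a Borel way. The *adversarial risk* of $h$, and its optimum over a nonempty class $\mathcal H$, are
$$R_P(h)=1-\sum_{y}P_y(G_y(h)),\qquad R_P^*(\mathcal H)=\inf_{h\in\mathcal H}R_P(h).$$

Two points $a,b$ *conflict* if $U(a)\cap U(b)\ne\emptyset$. The *conflict relation* $C$ is the set of such pairs, and all other pairs are *safe*. A binary classifier $g$ *separates* the ordered pair $(a,b)$ if $g=0$ on $U(a)$ and $g=1$ on $U(b)$.

**Lemma 1.** *If $A,B\subseteq\mathcal X$ are analytic and every pair in $A\times B$ is safe, then one binary classifier separates every pair in $A\times B$.*

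*Proof.* The sets $U(A)$ and $U(B)$ are disjoint and analytic. By Fact 1, some Borel set contains $U(B)$ and misses $U(A)$. Take its indicator. $\square$

### 2.2 Learners and consistency

A learner receives a sample $S_n\sim P^n$ and an independent uniform seed $\zeta\in[0,1]$. It outputs the classifier
$$\hat h_n=\mathsf A_n\big(S_n,\zeta,L_n(S_n,\zeta),\,\cdot\,\big),$$
where $\mathsf A_n:(\mathcal X\times\mathcal Y)^n\times[0,1]\times\mathbb N\times\mathcal X\to\mathcal Y$ is Borel and $L_n$ is a universally measurable map into $\mathbb N$. Every Borel randomized learning rule has this form. The index $L_n$ also lets a learner choose among candidates by their empirical adversarial risk, which need not be a Borel function of the sample. The output need not belong to $\mathcal H$.

A learner is *consistent* for $(\mathcal H,U)$ if
$$\limsup_{n\to\infty}\mathbb E\,R_P(\hat h_n)\le R_P^*(\mathcal H)\quad\text{for every distribution }P.$$
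It is *strongly consistent* if, for every $P$, almost surely $\limsup_n R_P(\hat h_n)\le R_P^*(\mathcal H)$. By Fatou's lemma this implies consistency. We call $U$ *learnable* if there is a consistent learner for the class $\mathcal H_{\rm all}$ of all classifiers.

### 2.3 Related work

**Adversarial risk and optimal transport:** Bhagoji et al. [3] and Pydi and Jog [24] express the optimal binary adversarial risk as a transport cost with values in $\{0,1\}$. The proof in [24] passes between couplings and robustly classified sets by Strassen's theorem [26]. We use this technique in Lemma 2, with the set of conflicting pairs replaced by the set of pairs that a learner misses.

**Consistency of surrogate losses:** The term adversarial consistency is also used for the question of whether minimizing a surrogate risk minimizes the adversarial risk [6]. That question concerns a known distribution and is separate from ours.

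**Connection to sample compression:** Compression schemes were introduced by Littlestone and Warmuth [16]. Ben-David et al. [2] showed, for a uniform learning problem, that being able to discard a single example is equivalent to learnability. Our condition is of this weak kind. Building candidates from unlabeled data and choosing among them with labeled data is a standard route from realizable to agnostic learning [10].

**Connection to descriptive set theory:** Countable separation is a version of the notion of a potentially closed relation, whose link with the graph dichotomy of Kechris, Solecki and Todorcevic [13] is known [15]. Our way of combining that dichotomy with the theorems of Kuratowski–Ulam and Mycielski follows Miller [18].

## 3 Consistent learning via compression

We now state the general characterization. The *endpoints* of a pair $(a,b)$ are $a$ and $b$.

**Definition 1 (Realizable sets of pairs).** A set $Q\subseteq\mathcal X\times\mathcal X$ is *$\mathcal H$-realizable* if $Q\subseteq G_y(h)\times G_{y'}(h)$ for some $h\in\mathcal H$ and distinct labels $y,y'$.

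By Lemma 1, a compact set $Q$ is $\mathcal H_{\rm all}$-realizable if and only if
$$(a,b')\text{ is safe for all }(a,b),(a',b')\in Q.\tag{1}$$

**Definition 2 (Compression).** A *scheme* is a countable family of Borel maps $\rho_j:\mathcal X^{k_j}\times\mathcal X\to\{0,1\}$, with $k_j\ge0$. It *compresses* $Q$ if there are an index $j$, distinct pairs $v_0,v_1,\dots,v_{k_j}\in Q$, and an endpoint $x_i$ of $v_i$ for each $i\ge1$, such that
$$\rho_j(x_1,\dots,x_{k_j};\,\cdot\,)\ \text{ separates }v_0.$$
We call $(\mathcal H,U)$ *compressible* if one scheme compresses every $\mathcal H$-realizable Cantor set.

*Remark.* The scheme has to separate only one pair out of uncountably many. It may use any finite number of other pairs, and it has countably many attempts. No distribution, sample size or accuracy appears in the definition.

**Theorem 1.** *Let $U$ be an adversary and $\mathcal H$ a nonempty class of classifiers.*

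1. *If $(\mathcal H,U)$ is compressible, then it has a deterministic, strongly consistent learner.*
2. *If it is not, then for every learner there are a distribution $P$ with two equally likely labels and a classifier $h\in\mathcal H$ such that $R_P(h)=0$ and, for every $n$, almost surely $R_P(\hat h_n)\ge1/2$.*

The value $1/2$ is best possible for such distributions, because a constant guess achieves it. The following corollary is immediate.

**Corollary 1.** *Suppose some learner has the following property: for every $P$ with two equally likely labels and $R_P^*(\mathcal H)=0$, there is an $n$ for which $R_P(\hat h_n)<1/2$ with positive probability. Then $(\mathcal H,U)$ has a deterministic learner that is strongly consistent under all distributions.*

### 3.1 Proof of Theorem 1

We begin with part 1. Fix a scheme $(\rho_j)_{j\ge1}$ that compresses every $\mathcal H$-realizable Cantor set. Add to it the map $\rho_0(a;z)=\mathbb 1\{z\notin U(a)\}$, with $k_0=1$. The classifier $\rho_0(a;\cdot)$ separates every safe pair whose first endpoint is $a$.

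Fix a distribution $P$. Draw an index $j\ge0$ with probability $2^{-j-1}$, and then draw $x_1,\dots,x_{k_j}$ independently from $P_X$. Let $\Lambda$ be the law of $\omega=(j,x_1,\dots,x_{k_j})$, and let $g_\omega=\rho_j(x_1,\dots,x_{k_j};\cdot)$. Define
$$E_x=\{\omega:x\in G_0(g_\omega)\},\qquad F_x=\{\omega:x\in G_1(g_\omega)\},\qquad \kappa(a,b)=\Lambda(E_a\cap F_b).$$
Thus $\kappa(a,b)$ is the probability that $g_\omega$ separates $(a,b)$.

It would not be enough to show that $\kappa>0$ for almost every independently drawn pair. An adversary can match the two classes along a set of product measure zero. We need $\kappa>0$ on all of a large product set, and transport duality provides this.

**Lemma 2.** *Let $h\in\mathcal H$ and $\eta>0$. There are compact sets $K_y\subseteq G_y(h)$ and a number $c>0$ such that:*

- *(i) $\sum_yP_y(K_y)\ge1-R_P(h)-\eta$;*
- *(ii) the map $x\mapsto(\mathbb 1_{E_x},\mathbb 1_{F_x})\in L^1(\Lambda)^2$ is continuous on $\bigcup_yK_y$;*
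- *(iii) $\kappa\ge c$ on $K_y\times K_{y'}$ whenever $y<y'$.*

*Proof.* For each $f\in L^1(\Lambda)$, the function $x\mapsto\|\mathbb 1_{E_x}-f\|_1$ is $P_X$-measurable by Fubini's theorem. The same holds for $F_x$. Since $L^1(\Lambda)$ is separable, the map in (ii) is $P_X$-measurable. By Lusin's theorem and inner regularity, there are compact sets $K_y\subseteq G_y(h)$ that satisfy (ii), and satisfy (i) with $\eta/2$ in place of $\eta$. If $P_y(K_y)=0$, replace $K_y$ by the empty set.

Fix $y<y'$ with $K_y$ and $K_{y'}$ nonempty. Let $\mu$ and $\nu$ be the normalized restrictions of $P_y$ to $K_y$ and of $P_{y'}$ to $K_{y'}$. By (ii), $\kappa$ is continuous on $K_y\times K_{y'}$, so
$$N=\{(a,b)\in K_y\times K_{y'}:\kappa(a,b)=0\}$$
is closed. We claim that
$$\pi(N)=0\quad\text{for every coupling }\pi\text{ of }\mu\text{ and }\nu.\tag{2}$$

Suppose not, and let $\pi'$ be such a coupling conditioned on $N$. Both marginals of $\pi'$ are absolutely continuous with respect to $P_X$. If $\pi'$ had an atom $(a,b)$, then $P_X(\{a\})>0$. The pair $(a,b)$ is safe, so $\rho_0(a;\cdot)$ separates it. This gives $\kappa(a,b)\ge P_X(\{a\})/2>0$, contradicting $(a,b)\in N$. Hence $\pi'$ is nonatomic.

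Fix $j$, write $k=k_j$, and fix for each $1\le i\le k$ a choice of first or second endpoint. Let $D$ be the set of $(v_0,\dots,v_k)\in N^{k+1}$ such that $\rho_j$, applied to the chosen endpoints of $v_1,\dots,v_k$, separates $v_0$. This set is coanalytic. If $v_1,\dots,v_k$ are drawn independently from $\pi'$, the law of the chosen endpoints is absolutely continuous with respect to $P_X^k$. Since $\kappa(v_0)=0$ for every $v_0\in N$, each section of $D$ at fixed $v_0$ is null. So $D$ is $(\pi')^{k+1}$-null.

There are countably many such sets $D$. By Mycielski's theorem (Fact 3), there is a Cantor set $Q\subseteq N$ such that no tuple of distinct elements of $Q$ lies in any of them. The scheme therefore does not compress $Q$. But $Q\subseteq G_y(h)\times G_{y'}(h)$ is $\mathcal H$-realizable. This contradiction proves (2).

By (2) and Strassen's theorem (Fact 2), there are compact sets $A\subseteq K_y$ and $B\subseteq K_{y'}$ with $(A\times B)\cap N=\emptyset$ and with $\mu(A)$ and $\nu(B)$ as close to $1$ as we wish. Do this for all pairs of labels, and replace each $K_y$ by the intersection of the subsets obtained for it. We can ensure that the total mass lost is at most $\eta/2$. Now (i) and (ii) hold, and $\kappa>0$ on $K_y\times K_{y'}$ for all $y<y'$. Continuity and compactness give (iii). $\square$

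Next we combine finitely many draws of $g_\omega$ into one classifier. A *program* consists of indices $j_1,\dots,j_m$ and a table $\psi:\{0,1\}^m\to\mathcal Y$. It reads $k_{j_1}+\dots+k_{j_m}$ points and passes consecutive blocks of them to $\rho_{j_1},\dots,\rho_{j_m}$. This produces binary classifiers $g_1,\dots,g_m$, and the program returns $z\mapsto\psi(g_1(z),\dots,g_m(z))$. There are countably many programs, and they do not depend on $P$.

**Lemma 3.** *Let $h\in\mathcal H$ and $\eta>0$. Some program, run on independent draws from $P_X$, returns with positive probability a classifier of adversarial risk at most $R_P(h)+2\eta$.*

*Proof.* Take $K_y$ and $c$ from Lemma 2. The sets $K_y$ are disjoint because $x\in U(x)$. Define
$$\delta(x,x')=\Lambda(E_x\triangle E_{x'})+\Lambda(F_x\triangle F_{x'}).$$
By (ii) and compactness, there is a Borel map $\tau$ with finite range that sends each $K_y$ into itself and satisfies $\delta(x,\tau(x))<c/4$.

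Draw $\omega_1,\dots,\omega_m$ independently from $\Lambda$. Let $\Lambda_m$ be their empirical measure, and define $\delta_m$ like $\delta$ with $\Lambda_m$ in place of $\Lambda$. Put
$$A_y=\{x\in K_y:\delta_m(x,\tau(x))<c/3\}.$$
For each fixed $x\in K_y$, the law of large numbers shows that $x\in A_y$ with probability tending to $1$. By Fubini's theorem and dominated convergence, $\mathbb E\sum_yP_y(K_y\setminus A_y)\to0$. Also, by (iii) and the finiteness of the range of $\tau$, with probability tending to $1$,
$$\Lambda_m(E_{\tau(a)}\cap F_{\tau(b)})>2c/3\quad\text{for all }y<y',\ a\in K_y,\ b\in K_{y'}.\tag{3}$$
So for large $m$, with positive probability, (3) holds and $\sum_yP_y(K_y\setminus A_y)\le\eta$.

Consider such an outcome. For $y<y'$, $a\in A_y$ and $b\in A_{y'}$,
$$\Lambda_m(E_a\cap F_b)\ge\Lambda_m(E_{\tau(a)}\cap F_{\tau(b)})-\delta_m(a,\tau(a))-\delta_m(b,\tau(b))>0.$$
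Hence some $g_{\omega_i}$ separates $(a,b)$. It follows that the map $\mathbf g=(g_{\omega_1},\dots,g_{\omega_m})$ sends the sets $U(A_y)$ to pairwise disjoint subsets of $\{0,1\}^m$. Choose a table $\psi$ equal to $y$ on $\mathbf g(U(A_y))$ for each $y$. Then $A_y\subseteq G_y(\psi\circ\mathbf g)$, and (i) gives $R_P(\psi\circ\mathbf g)\le R_P(h)+2\eta$.

There are countably many choices of indices and table, so one fixed choice achieves this bound with positive probability. $\square$

*Proof of Theorem 1, part 1.* Use the inputs of the odd-numbered examples to run programs, and reserve the even-numbered examples for validation. List all combinations of a program and a starting position in the sequence of odd-numbered inputs. Let $f_1,f_2,\dots$ be the resulting classifiers, where $f_1$ is constant and reads no points. Given $n$ examples, consider those $f_l$ with $l\le n$ whose inputs have all been observed. Output the first one with the smallest adversarial error on the validation examples. This is a deterministic learner in the sense of Section 2.2.

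Fix $P$. A program that succeeds with positive probability succeeds almost surely on one of infinitely many disjoint blocks of inputs. Apply Lemma 3 along a minimizing sequence in $\mathcal H$, with $\eta\to0$. This gives
$$\inf_lR_P(f_l)\le R_P^*(\mathcal H)\quad\text{almost surely}.$$

Now condition on the odd-numbered examples. By Hoeffding's inequality, the probability that the validation error of some $f_l$ with $l\le n$ differs from $R_P(f_l)$ by more than $t$ is at most $2n\exp(-2\lfloor n/2\rfloor t^2)$. This is summable in $n$, so the largest difference tends to zero almost surely. Each fixed $f_l$ is eventually a candidate. Therefore $\limsup_nR_P(\hat h_n)\le\inf_lR_P(f_l)$ almost surely. $\square$

*Proof of Theorem 1, part 2.* We build a scheme from the given learner. Take $n,l\in\mathbb N$, a string $u\in\mathcal Y^n$, a label $y$, and an interval $I\subseteq[0,1]$ with distinct rational endpoints. Set $\rho(x_1,\dots,x_n;z)=0$ if
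$$\mathrm{Leb}\big\{\zeta\in I:\mathsf A_n\big((x_i,u_i)_{i\le n},\zeta,l,z\big)=y\big\}>|I|/2,$$
and set it to $1$ otherwise. These are countably many Borel maps.

Since $(\mathcal H,U)$ is not compressible, this scheme fails to compress some Cantor set $Q\subseteq G_y(h)\times G_{y'}(h)$, with $h\in\mathcal H$ and $y\ne y'$. Let $\pi$ be a nonatomic probability measure on $Q$. Define $P$ by drawing $(a,b)\sim\pi$ and returning $(a,y)$ or $(b,y')$ according to a fair coin. Then $R_P(h)=0$.

Generate $S_n$ in this way from pairs $v_1,\dots,v_n$, and draw a further pair $v_0\sim\pi$. Almost surely these pairs are distinct. Fix such pairs and the coins. Suppose that
$$v_0\in G_y(\hat h_n)\times G_{y'}(\hat h_n)\tag{4}$$
for a set of seeds of positive measure. Then for some fixed $l$, the classifier $\mathsf A_n(S_n,\zeta,l,\cdot)$ satisfies (4) for a set of seeds of positive measure. By the Lebesgue density theorem, this set fills more than half of some rational interval $I$. The corresponding map $\rho$, applied to the inputs in $S_n$, separates $v_0$. So the scheme compresses $Q$, a contradiction.

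Thus (4) has probability zero. By Fubini's theorem, almost surely $\pi\big(G_y(\hat h_n)\times G_{y'}(\hat h_n)\big)=0$. On this event,
$$R_P(\hat h_n)=\frac12\int\Big(\mathbb 1\{a\notin G_y(\hat h_n)\}+\mathbb 1\{b\notin G_{y'}(\hat h_n)\}\Big)\,d\pi(a,b)\ge\frac12.\qquad\square$$

## 4 Explicit criteria via the conflict relation

In this section the class is $\mathcal H_{\rm all}$. By Theorem 1, we can prove learnability by exhibiting a scheme. To disprove it, we take an arbitrary scheme and construct a Cantor set that satisfies (1) and is not compressed. Each negative result below therefore carries the lower bound of $1/2$ from Theorem 1.

### 4.1 Countably separated adversaries

**Definition 3.** An adversary is *countably separated* if there are countably many binary classifiers such that every safe pair is separated by one of them.

Let $U^+$ be the adversary on $\mathcal X\times[0,1]$ with perturbation sets $U^+(x,t)=U(x)\times\{t\}$. It describes the same attack when the input has one extra feature that cannot be altered.

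**Theorem 2.** *Suppose the conflict relation $C$ is Borel. The following are equivalent:*

- *(a) $U$ is countably separated.*
- *(b) $U$ has a consistent learner whose outputs all lie in one countable family of classifiers.*
- *(c) $U^+$ is learnable.*

*If $C$ is closed, all three hold.*

The conflict relation is closed in each of the following cases.

- **Closed balls** of radius $\epsilon$ in a separable Banach space. Here $C=\{\|a-b\|\le2\epsilon\}$.
- **Sparse attacks**, which alter at most $k$ coordinates in $\mathbb R^d$. Here $C=\{\|a-b\|_0\le2k\}$.
- **Compact families of transformations**, $U(x)=\{T(\theta,x):\theta\in\Theta\}$, where $\Theta$ is a compact metric space, $T$ is continuous, and the family contains the identity. Here $C$ is the projection of a closed set along the compact space $\Theta^2$.

The proof of Theorem 2 uses two lemmas. Call a map $\varphi=(\varphi_0,\varphi_1):Z\to\mathcal X\times\mathcal X$ *evasive* if:

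- $Z$ is a nonempty Polish space without isolated points;
- $\varphi$ is continuous and all its values are safe pairs;
- for every binary classifier $g$, the set $\{\alpha:g\text{ separates }\varphi(\alpha)\}$ is meager.

**Lemma 4.** *If $C$ is Borel and $U$ is not countably separated, then there is an evasive map on $2^{\mathbb N}$.*

*Proof.* Let $V$ be the Borel set of safe pairs, with a finer Polish topology that has the same Borel sets. Join $(a,b)$ and $(a',b')$ by an edge if $(a,b')\in C$ or $(a',b)\in C$. This is a Borel graph without loops, and its independent sets are the sets satisfying (1).

The two projections of a Borel independent set are analytic. By Lemma 1, a single classifier separates all pairs in such a set. So $V$ is not a countable union of Borel independent sets, and Fact 4 gives a continuous map $\varphi:2^{\mathbb N}\to V$. The pairs separated by a binary classifier form an independent set. Its preimage under $\varphi$ is coanalytic, and hence meager by Fact 4. $\square$

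**Lemma 5.** *Suppose $\varphi$ is evasive and $\{(\alpha,\beta):(\varphi_0(\alpha),\varphi_1(\beta))\in C\}$ is meager in $Z^2$. Then $U$ is not learnable.*

*Proof.* Fix a scheme. For each $j$ and each choice of endpoints, consider the set of $(\alpha_0,\dots,\alpha_{k_j})$ such that $\rho_j$, applied to the chosen endpoints of $\varphi(\alpha_1),\dots,\varphi(\alpha_{k_j})$, separates $\varphi(\alpha_0)$. This set is coanalytic, and it is meager in $\alpha_0$ whenever the other coordinates are fixed. By the Kuratowski–Ulam theorem it is meager.

Every safe pair is separated by some classifier, so every fiber of $\varphi$ is meager. Hence the closed set $\{(\alpha,\beta):\varphi(\alpha)=\varphi(\beta)\}$ is also meager.

Apply Mycielski's theorem to all these sets and to the set in the statement. We obtain a Cantor set $M\subseteq Z$ on which $\varphi$ is injective. Its image $\varphi(M)$ is a Cantor set that satisfies (1) and is not compressed. $\square$

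*Proof of Theorem 2.* For (a)$\Rightarrow$(b), regard the separating classifiers as a scheme with all $k_j=0$. We may run the proof of Theorem 1 without adding $\rho_0$, because the sets $N$ in Lemma 2 are now empty. The programs then read no points, so the learner has countably many possible outputs.

For (b)$\Rightarrow$(a), let $(a,b)$ be safe and let $P$ be uniform on $(a,0)$ and $(b,1)$. The optimal risk is zero, so some $h$ in the countable family has $R_P(h)<1/2$. Then $R_P(h)=0$, and $\mathbb 1\{h\ne0\}$ separates $(a,b)$.

For (a)$\Rightarrow$(c), take the separating classifiers for $U$, together with $\mathbb 1\{t>q\}$ and $\mathbb 1\{t<q\}$ for rational $q$. These separate every safe pair of $U^+$. So $U^+$ is learnable by the first implication.

For (c)$\Rightarrow$(a), suppose (a) fails and take $\varphi$ from Lemma 4. On $2^{\mathbb N}\times[0,1]$ define
$$\varphi^+(\alpha,t)=\big((\varphi_0(\alpha),t),\ (\varphi_1(\alpha),t)\big).$$
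For each fixed $t$, a binary classifier separates $\varphi^+(\alpha,t)$ for only a meager set of $\alpha$. By Kuratowski–Ulam, $\varphi^+$ is evasive for $U^+$. A conflict between endpoints of $\varphi^+(\alpha,t)$ and $\varphi^+(\beta,t')$ requires $t=t'$, which defines a meager set. By Lemma 5, $U^+$ is not learnable.

Finally, if $C$ is closed, the safe pairs form a countable union of open rectangles. Lemma 1 gives one classifier for each rectangle, which proves (a). $\square$

### 4.2 Invariances and discrete perturbations

For a large family of adversaries, the extra feature in Theorem 2 is not needed.

**Theorem 3.** *Suppose $C$ is Borel and each perturbation set meets only countably many distinct perturbation sets. Then $U$ is learnable if and only if it is countably separated.*

*Proof.* Sufficiency follows from Theorem 2. Suppose $U$ is not countably separated, and take $\varphi$ from Lemma 4. For a perturbation set $W$, the classifier $\mathbb 1_W$ separates every safe pair $(a,b)$ with $U(b)=W$. Hence $\{\beta:U(\varphi_1(\beta))=W\}$ is meager.

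For fixed $\alpha$, the set of $\beta$ with $(\varphi_0(\alpha),\varphi_1(\beta))\in C$ is a countable union of such sets, one for each $W$ that meets $U(\varphi_0(\alpha))$. By Kuratowski–Ulam, the hypothesis of Lemma 5 holds. $\square$

An *invariance* is an adversary that is an equivalence relation. A *complete invariant* is a map $\iota:\mathcal X\to\mathbb R$ such that $\iota(x)=\iota(x')$ exactly when $x$ and $x'$ are equivalent.

**Corollary 2.** *An invariance is learnable if and only if it has a complete Borel invariant.*

*Proof.* Here $C=U$, and each perturbation set meets only itself, so Theorem 3 applies. Given a complete Borel invariant $\iota$, the classifiers $\mathbb 1\{\iota>q\}$ and $\mathbb 1\{\iota<q\}$, with $q$ rational, separate all safe pairs.

If there is none, take the map $\theta:2^{\mathbb N}\to\mathcal X$ from Fact 5. For any binary $g$, the sets $\theta^{-1}(G_0(g))$ and $\theta^{-1}(G_1(g))$ are disjoint, measurable, and invariant under finite changes of coordinates. By Kolmogorov's zero–one law, one of them is null for the fair-coin measure. So countably many classifiers separate $(\theta(\alpha),\theta(\beta))$ only for a null set of $(\alpha,\beta)$. Almost every such pair is safe, so $U$ is not countably separated. $\square$

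Invariance under a continuous action of a compact metric group is therefore learnable. Invariance under time shifts on $\{0,1\}^{\mathbb Z}$ is not, and neither is invariance under the powers of an irrational rotation of the circle. In these two cases there is an ergodic measure that vanishes on each orbit, which rules out a complete Borel invariant.

**Example 1 (Rational perturbations).** Let $U(x)=\{x+q:q\in\mathbb Q^d,\ \|q\|\le\epsilon\}$, with $d\ge1$ and $\epsilon>0$. Fix a ball of radius $\epsilon/2$. Suppose $G_0(g)$ and $G_1(g)$ both met it in positive Lebesgue measure. By Steinhaus's theorem, a point of one piece would differ from a point of the other by a rational vector. These points would conflict, which is impossible. So each classifier separates a null set of pairs in this ball, although almost every pair is safe. By Theorem 3, $U$ is not learnable. Weakening the closed-ball adversary can therefore destroy learnability.

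### 4.3 Convex perturbation sets

**Theorem 4.** *Let $B\subseteq\mathbb R^d$ be a bounded convex Borel set containing $0$, and let $U(x)=x+B$. If $d=1$, then $U$ is learnable. If $d\ge2$, then $U$ is learnable if and only if $B-B$ is closed.*

For symmetric $B$ the condition says that $B$ is closed. We state the negative half in terms of the conflict relation, so that it applies to other spaces as well.

**Lemma 6.** *Let $d\ge2$, and let $\mathcal X$ contain a homeomorphic copy of $\mathbb R^d$. Suppose that points $a,b$ of this copy conflict exactly when $a-b\in D$, where $D$ is bounded, convex, symmetric and not closed. Then $U$ is not learnable.*

*Proof.* We construct a random realizable Cantor set in which no finite set of pairs determines the exact position of another.

*Step 1: A family of pairs.* By Minkowski's theorem, $\overline D$ is the convex hull of its extreme points. Since $D\neq\overline D$, some extreme point $v$ lies outside $D$. By symmetry, $0$ is in the relative interior of $D$. Hence $v\ne0$, and $(1-t)v\in D$ for $0<t\le1$.

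Write $p(x)=(x+v,x)$. Each such pair is safe. For $0<t\le1$, the first endpoint of $p(x)$ conflicts with the second endpoint of $p(x+tv)$. Therefore
$$\text{no classifier separates both }p(x)\text{ and }p(x+tv)\text{ when }0<t\le1.\tag{5}$$

Let $W=\overline D-v$ and $W^\pm=W\cup(-W)$. A set $\{p(x):x\in K\}$ satisfies (1) provided that $x-x'\notin W^\pm$ for all distinct $x,x'\in K$.

*Step 2: Small admissible differences.* Since $v$ is extreme, $W\cap(-W)=\{0\}$. So on any sphere around $0$, the sets $W$ and $-W$ cut out disjoint closed sets that are reflections of each other. The sphere is connected because $d\ge2$, so these sets do not cover it. There are thus arbitrarily short vectors outside the closed set $W^\pm$.

Choose $u_1,u_2,\dots\notin W^\pm$ recursively so that, with $r_n=\operatorname{dist}(u_n,W^\pm)>0$,
$$\|u_1\|\le\|v\|,\qquad\|u_{n+1}\|\le r_n/10.$$
Since $0\in W^\pm$, we have $r_n\le\|u_n\|$. Put $s_n=r_n/(10\|v\|)$, which lies in $(0,1)$.

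*Step 3: A random Cantor set.* Let $\xi=(\xi_w)$ be independent uniform variables on $[0,1]$, indexed by finite binary strings. For $\sigma\in2^{\mathbb N}$, let $\sigma|n$ be its first $n$ bits, and define
$$x_\xi(\sigma)=\sum_{n\ge1}\big(\sigma_nu_n+s_n\,\xi_{\sigma|n}\,v\big).$$
The series converges uniformly, so this is continuous in $(\xi,\sigma)$. If $\sigma$ and $\sigma'$ first differ at position $n$, then $x_\xi(\sigma)-x_\xi(\sigma')$ differs from $u_n$ or $-u_n$ by a vector of norm at most
$$\sum_{m>n}\|u_m\|+\sum_{m\ge n}\frac{r_m}{10}\le\frac{r_n}9+\frac{r_n}9<r_n.$$
So the difference lies outside $W^\pm$, and in particular it is nonzero. For every $\xi$, the map $\sigma\mapsto p(x_\xi(\sigma))$ is therefore a continuous injection whose image satisfies (1).

*Step 4: Defeating a scheme.* Fix a map $\rho_j$ of a scheme, a choice of endpoints, and distinct sequences $\sigma^0,\dots,\sigma^{k_j}$. Take $n$ so large that $w=\sigma^0|n$ is not a prefix of any of the other sequences. Condition on all coordinates of $\xi$ except $\xi_w$. The pairs $p(x_\xi(\sigma^i))$ with $i\ge1$ are then fixed, and so is the classifier that $\rho_j$ builds from their endpoints. By (5), it separates $p(x_\xi(\sigma^0))$ for at most one value of $\xi_w$. Separation thus has probability zero.

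Give $2^{\mathbb N}$ the fair-coin measure. By Fubini's theorem there is a $\xi$ such that, for every $j$ and every choice of endpoints, separation occurs only on a null set of tuples $(\sigma^0,\dots,\sigma^{k_j})$. Mycielski's theorem gives a Cantor set $M\subseteq2^{\mathbb N}$ whose tuples of distinct elements avoid all these sets. Then $\{p(x_\xi(\sigma)):\sigma\in M\}$ is a realizable Cantor set that the scheme does not compress. $\square$

The next lemma covers $d=1$. It also shows that countable separation cannot replace compression in Theorem 1.

**Lemma 7.** *Let $d\geq 1$, let $I\ni0$ be a bounded interval that is not closed, and let $U(x)=x+(I\times\mathbb R^{d-1})$. Then $U$ is learnable but not countably separated.*

*Proof.* Let $r$ be the length of $I$. Points $a,b$ conflict exactly when their first coordinates satisfy $|a_1-b_1|<r$. Consider two pairs with $a_1=b_1+r$ and $a_1'=b_1'+r$. If $0<b_1'-b_1<r$, then $a$ conflicts with $b'$. So among the pairs of this kind that one classifier separates, $b_1$ takes only countably many values. This shows that $U$ is not countably separated. The same count holds for pairs with $a_1=b_1-r$.

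The set $\{|a_1-b_1|>r\}$ is a countable union of open rectangles. Form a scheme from the classifiers that Lemma 1 gives for these rectangles, together with $\rho(b;z)=\mathbb 1\{z\in U(b)\}$. Let $Q$ be a realizable Cantor set. If some pair in $Q$ has $|a_1-b_1|>r$, then $Q$ is compressed. Otherwise $b_1$ takes countably many values on $Q$, so two distinct pairs $(a,b),(a',b')\in Q$ have $b_1=b_1'$. Then $U(b)=U(b')$, and $\rho(b';\cdot)$ separates $(a,b)$. $\square$

*Proof of Theorem 4.* Points $a,b$ conflict exactly when $a-b\in B-B$. If this set is closed, apply Theorem 2. If it is not, apply Lemma 6 when $d\ge2$ and Lemma 7 when $d=1$. $\square$

Restricting to a two-dimensional subspace, Lemma 6 also shows that open balls are not learnable in any separable Banach space of dimension at least two.

### 4.4 Closed balls

Outside normed spaces, closed balls can fail too.

**Corollary 3.** *There is a complete separable metric space in which the adversary given by closed unit balls is not learnable.*

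*Proof.* Add to $\mathbb R^2$ a point $w_{q,r}$ for each $q\in\mathbb Q^2$ and each rational $r\in(0,1)$. Put distinct added points at distance $2$. For $x,x'\in\mathbb R^2$, set
$$\mathsf d(x,x')=\min\{2,\,2\|x-x'\|\},\qquad \mathsf d(x,w_{q,r})=1+\min\{1,\,(\|x-q\|-r)_+\}.$$
All distances are at most $2$, and every nonzero distance from an added point is at least $1$. Also $|\mathsf d(x,w)-\mathsf d(x',w)|\le \mathsf d(x,x')$ for each added point $w$. These facts give the triangle inequality. The space is complete and separable.

The closed unit balls around $a,b\in\mathbb R^2$ meet exactly when $\|a-b\|\le1$ or when both points lie in a closed disc with rational center and rational radius less than $1$. This is equivalent to $\|a-b\|<2$, so Lemma 6 applies. $\square$

In normed spaces, the exhaustive search in Theorem 1 can be replaced by an efficient rule. It is the pruning method of Yang et al. [29], run at a slightly larger radius chosen by validation.

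Let $\mathcal Y=\{0,1\}$. For each $\delta\in\{1,1/2,\dots,1/n\}$, let $T_\delta$ be a largest subset of the odd-numbered examples in which differently labeled points are more than $2\epsilon+2\delta$ apart. This is the complement of a minimum vertex cover in a bipartite graph. Call $(x,y)$ *certified* by $T_\delta$ if $x$ is within distance $\delta$ of a point of $T_\delta$ with label $y$. Choose the $T_\delta$ that certifies the most even-numbered examples, and output its nearest neighbor classifier. Given the pairwise distances, this takes time polynomial in $n$.

**Proposition 1.** *For closed balls of radius $\epsilon$ in a separable Banach space, this learner is strongly consistent for $\mathcal H_{\rm all}$.*

*Proof.* Suppose $(x,y)$ is certified and $\|z-x\|\le\epsilon$. Then $z$ is within $\epsilon+\delta$ of a point of $T_\delta$ with label $y$. By the triangle inequality it is farther than $\epsilon+\delta$ from every point of $T_\delta$ with the other label. So certified examples are classified correctly under every attack.

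Write $R^*=R_P^*(\mathcal H_{\rm all})$ and fix $\eta>0$. Choose a classifier $h$ and compact sets $K_y\subseteq G_y(h)$ with $P_0(K_0)+P_1(K_1)\ge1-R^*-\eta$. No point of $K_0$ conflicts with a point of $K_1$. By compactness, these sets are more than $2\epsilon+2\delta$ apart for some $\delta=1/i\le\eta$. Let $\hat P$ be the empirical measure of the odd-numbered examples. By maximality of $T_\delta$ and the strong law, almost surely $\liminf_n\hat P(T_\delta)\ge1-R^*-\eta$.

Give $\mathcal X\times\mathcal Y$ the metric $\|x-x'\|+2|y-y'|$. Almost surely $\hat P\to P$ in the Lévy–Prokhorov metric [5, Theorems 11.3.3 and 11.4.1]. The certified examples form the closed $\delta$-neighborhood of $T_\delta$, so their $P$-mass is eventually at least $\hat P(T_\delta)-\delta$. The validation bound from the proof of Theorem 1 applies to the $n$ certified sets. Hence $\limsup_nR_P(\hat h_n)\le R^*+2\eta$ almost surely. Let $\eta\to0$. $\square$

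**Comparison with Bhattacharjee and Chaudhuri [4]:** Their guarantee holds in probability and tests the learner at a smaller radius than the benchmark. Proposition 1 holds almost surely, uses the same radius for both, and allows infinite dimension. The slack in the radius cannot be removed for every adversary. A guarantee with slack does not distinguish open from closed balls, whereas Theorem 4 puts them on opposite sides of the dichotomy when $d\geq 2$.

## 5 Discussion

We have characterized when the optimal adversarial risk can be learned with no assumption on the distribution. The closed norm balls commonly used in adversarial training [17] are learnable. Open balls in two or more dimensions, rational perturbations and several natural invariances are not. In these cases the obstruction is not slow convergence: the learner does no better than a constant guess at any sample size.

Our hard distributions are supported on Cantor sets, so the negative results say nothing against learning under density or smoothness assumptions. The general learner of Theorem 1 is not efficient, and we give no rates for it. A classification of the possible rates, along the lines of Bousquet et al. [11], would need a case beyond arbitrarily slow convergence to account for Theorem 1.

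Some further questions remain. The compression condition asks for the existence of a scheme. Is its failure always witnessed by a fixed combinatorial pattern, such as the tree in Lemma 6? Finite VC dimension suffices for a class to be learnable against every adversary [19]. Which classes admit a consistent learner against every adversary? Finally, our argument uses the $0$-$1$ loss to reduce to pairs of points, and we do not know the corresponding condition for regression.

## Appendix A: Classical results used in Sections 3 and 4

### A.1 Analytic sets

An analytic set is a projection of a Borel set in a product of Polish spaces. A coanalytic set is the complement of an analytic set.

**Fact 1** ([12, Sections 13, 14 and 21]). Analytic and coanalytic sets are universally measurable and have the Baire property. If $A$ and $B$ are disjoint analytic sets, some Borel set contains $B$ and misses $A$. Every Borel subset of a Polish space has a finer Polish topology with the same Borel sets. Every uncountable Borel set contains a Cantor set.

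### A.2 Strassen's theorem

**Fact 2** ([26]; [28, Theorem 1.27]). Let $\mu,\nu$ be Borel probability measures on compact metric spaces $Z,Z'$, and let $N\subseteq Z\times Z'$ be closed. Write $N(A)=\{b:(a,b)\in N\text{ for some }a\in A\}$. Then
$$\sup_{\pi}\pi(N)=\inf_{A\text{ closed}}\big\{1-\mu(A)+\nu(N(A))\big\},$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

If the left side is zero, then for each $\eta>0$ there is a compact $A$ with $\mu(A)>1-\eta$ and $\nu(N(A))<\eta$. Inner regularity gives a compact $B\subseteq Z'\setminus N(A)$ with $\nu(B)>1-\eta$. The set $A\times B$ misses $N$, which is the form used in Lemma 2.

### A.3 The theorems of Kuratowski–Ulam and Mycielski

The Kuratowski–Ulam theorem [23, Chapter 15] implies that a set with the Baire property in a product of two Polish spaces is meager if all its sections in one direction are meager.

**Fact 3** ([21, 22]; see also [12, Theorem 19.1]). Let $Z$ be a Polish space and let $D_i\subseteq Z^{m_i}$ be countably many sets. Assume one of the following:

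- $Z$ is nonempty and has no isolated points, and each $D_i$ is meager.
- There is a nonatomic Borel probability measure $\pi$ on $Z$ such that each $D_i$ is $\pi^{m_i}$-null.

Then there is a Cantor set $M\subseteq Z$ such that no $D_i$ contains a tuple of distinct elements of $M$.

The second case is usually stated for Lebesgue measure. The general form follows from the isomorphism theorem for nonatomic measures [12, Theorem 17.41] and the last statement of Fact 1.

### A.4 Two dichotomies

**Fact 4** ([13, Section 6]). Consider a Borel graph without loops on a Polish space $V$, and suppose $V$ is not a countable union of Borel independent sets. Then there is a continuous map $\varphi:2^{\mathbb N}\to V$ with the following property: if $M\subseteq2^{\mathbb N}$ has the Baire property and $\varphi(M)$ is independent, then $M$ is meager.

This combines the $G_0$ dichotomy with the fact that every $G_0$-independent set with the Baire property is meager.

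**Fact 5** ([9]). If a Borel equivalence relation on a Polish space $\mathcal X$ has no complete Borel invariant, then there is a continuous injection $\theta:2^{\mathbb N}\to\mathcal X$ such that $\theta(\alpha)$ and $\theta(\beta)$ are equivalent exactly when $\alpha$ and $\beta$ differ in finitely many coordinates.
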